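# $H^1$ and pointwise convergence of $P_1$ finite element controls for an elliptic optimal control problem with state constraints

Claude

*Autonomous unpublished manuscript*

We study the $P_1$ finite element methods, with and without mass lumping, for the distributed control of the Poisson equation on a polygonal/polyhedral domain, where the state is bounded above by a function $\psi\in W^{2,\infty}\cap H^3$ that is inactive on the boundary. On quasi-uniform meshes we prove that the discrete controls are bounded in $L_\infty$ and converge strongly in $H^1$, with no assumption on the contact set and no discrete maximum principle. If $\psi$ is also $C^2$, they converge uniformly in two dimensions, and pointwise outside countably many Lipschitz curves in three dimensions.

**Keywords:** elliptic optimal control; pointwise state constraints; $P_1$ finite element; mass lumping; convergence of controls; potential theory.

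## 1. Introduction

Let $\Omega$ be a bounded Lipschitz polygon ($d=2$) or polyhedron ($d=3$), not necessarily convex. Given $\beta>0$, $y_d\in L_2(\Omega)$, $g\in H^4(\Omega)$ and

$$\psi\in W^{2,\infty}(\Omega)\cap H^3(\Omega)\quad\text{with}\quad \psi>g\ \text{ on }\partial\Omega, \tag{1.1}$$

we denote by $(\bar y,\bar u)\in H^1(\Omega)\times L_2(\Omega)$ the minimizer of

$$\frac12\|y-y_d\|_{L_2(\Omega)}^2+\frac\beta2\|u\|_{L_2(\Omega)}^2 \tag{1.2}$$

subject to

$$-\Delta y=u\ \text{ in }\Omega,\qquad y=g\ \text{ on }\partial\Omega,\qquad y\le\psi\ \text{ in }\Omega. \tag{1.3}$$

Brenner *et al.* (2020) analysed two $P_1$ finite element methods for this problem, the second of which uses mass lumping. On quasi-uniform meshes both satisfy

$$\|\bar u-\bar u_h\|_{L_2(\Omega)}+\|\bar y-\bar y_h\|_{H^1(\Omega)}\le C\varepsilon_h,\qquad \lim_{h\to0}\|\bar y-\bar y_h\|_{L_\infty(\Omega)}=0, \tag{1.4}$$

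where $\varepsilon_h=|\ln h|^{1/2}h+h^\alpha$ and $\alpha\in(\frac12,1]$ is the index of elliptic regularity.

The state is thus approximated in $H^1(\Omega)$ and $L_\infty(\Omega)$. The optimal control also belongs to these spaces (cf. Casas *et al.*, 2014; Brenner *et al.*, 2020, Section 2), and so does $\bar u_h$. Does the control converge in these norms too? Inverse estimates do not decide this. Combined with (1.4), they bound $\bar u_h$ by $C\varepsilon_h/h$ in $H^1(\Omega)$ and by $C\varepsilon_h/h^{d/2}$ in $L_\infty(\Omega)$, and both bounds tend to infinity.

The error analyses known to us for problems of this type measure the control in $L_2(\Omega)$ (cf. Deckelnick & Hinze, 2007; Meyer, 2008; Casas *et al.*, 2014; Brenner & Sung, 2017; Liu *et al.*, 2023 and the survey Brenner, 2020). Uniform boundedness of the discrete controls appears as a hypothesis in Hinze *et al.* (2009, Chapter 3) and Ahmad Ali *et al.* (2016). Maximum norm estimates for the control were obtained in Casas (2002) for problems with control bounds and finitely many state constraints.

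We prove the following results for both methods on quasi-uniform meshes.

- Under the assumptions above, $\bar u_h$ is bounded in $L_\infty(\Omega)$ and converges to $\bar u$ strongly in $H^1(\Omega)$ (Theorems 5.2 and 6.4).
- If in addition $\psi\in C^2(\Omega)$, then $\bar u_h\to\bar u$ uniformly for $d=2$, and pointwise outside countably many Lipschitz curves for $d=3$ (Theorem 7.1).
- If $d=3$, $\psi\in C^2(\Omega)$ and the support of the Lagrange multiplier is the whole contact set, then the convergence is uniform if and only if $\bar u$ is continuous (Theorem 7.1).

These statements carry no rate. Theorem 6.5 gives error bounds when $\bar u\in H^{1+s}(\Omega)$.

The difficulty is that the discrete multiplier is a sum of point masses. It could concentrate on a sparse set of vertices and produce spikes in $\bar u_h$ that are small in $L_2(\Omega)$ but carry a fixed amount of $H^1$ energy, as in the homogenization example of Cioranescu & Murat (1997). We show that a spike requires the Hessian of $\psi-\bar y$ to have rank at least two, and that the contact points with this property form a set of zero capacity.

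The sign of the Hessian of the biharmonic fundamental solution and the maximum principle for potentials are tools taken from the regularity theory of Frehse (1973) and Caffarelli & Friedman (1979). The latter paper also proves $C^2$ regularity for the planar plate obstacle problem. To use these tools near the mesh scale we must avoid the factor $|\ln h|$ in the pointwise error of $P_1$ elements, which cannot be removed (cf. Haverkamp, 1984; Kopteva, 2019). We therefore estimate second differences of the error with step $Kh$, for which this factor becomes $\ln K$. A related phenomenon is the logarithm-free BMO estimate of Durán (1988).

Sections 2 and 3 treat the continuous and discrete problems, and Section 4 contains the linear finite element estimates. Stability, $H^1$ convergence and pointwise convergence are proved in Sections 5, 6 and 7. Section 8 lists some open questions.

We always take $h$ sufficiently small. The constant $C$ may depend on the data and on the quasi-uniformity of the meshes, but not on $h$ or on the parameters $K$ and $\ell$ introduced below.

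## 2. The continuous problem

We write $(\cdot,\cdot)$ for the $L_2(\Omega)$ inner product and $B(x,t)$ for an open ball. The norm of $H^{-1}(\Omega)$ is dual to $|\cdot|_{H^1(\Omega)}$. The solution operator $\mathcal S:L_2(\Omega)\to H_0^1(\Omega)$ of the Poisson problem is bounded into $H^{1+\alpha}(\Omega)$. Since $\alpha>\frac12$, we can fix $m>d$ such that $d/2-d/m<\alpha$, and then $H^{1+\alpha}(\Omega)\subset W^{1,m}(\Omega)$.

### 2.1 Optimality conditions

The following facts are in Brenner *et al.* (2020, Sections 1 and 2). We have $\bar y\in C(\bar\Omega)\cap W^{2,\infty}_{\rm loc}(\Omega)$ and $\bar u\in H_0^1(\Omega)$. The contact set $\mathfrak C=\{\bar y=\psi\}$ is a compact subset of $\Omega$. There is a finite non-negative measure $\nu\in H^{-1}(\Omega)$, supported in $\mathfrak C$, such that

$$(\nabla\bar u,\nabla v)=(f,v)-\int v\,d\nu\qquad\forall v\in H_0^1(\Omega)\cap C(\bar\Omega), \tag{2.1}$$

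where $f=(y_d-\bar y)/\beta$. The Lagrange multiplier in that paper is $\mu=-\beta\nu$.

Let $t_0=\operatorname{dist}(\mathfrak C,\partial\Omega)/10$ and $G_j=\{x:\operatorname{dist}(x,\mathfrak C)<jt_0\}$ for $1\le j\le9$. If $\mathfrak C$ is empty, we use any point of $\Omega$ in its place in these definitions. We fix $\chi\in C_c^\infty(G_5)$ with $\chi=1$ on $G_4$.

### 2.2 Fundamental solutions

Let $d_\Omega=\operatorname{diam}\Omega$ and

$$\begin{aligned}
\Gamma(t)&=\frac1{2\pi}\ln\frac{9d_\Omega}{t}, & Z(x)&=-|x|^2\Big(\frac{\Gamma(|x|)}4+\frac1{8\pi}\Big) &&(d=2),\\
\Gamma(t)&=\frac1{4\pi t}, & Z(x)&=-\frac{|x|}{8\pi} &&(d=3).
\end{aligned}$$

We write $\Gamma(x)$ for $\Gamma(|x|)$. Then $\Gamma$ is a fundamental solution of $-\Delta$ and $-\Delta Z=\Gamma$. All arguments below have length at most $3d_\Omega$. In this range $\Gamma(t)$ is decreasing, $t\Gamma(t)$ is non-decreasing and $t^{2-d}\le C\Gamma(t)$.

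With $\hat x=x/|x|$, the matrix $N=-D^2Z$ equals $\frac\Gamma2I+\frac1{8\pi}(I-2\hat x\otimes\hat x)$ for $d=2$ and $\frac\Gamma2(I-\hat x\otimes\hat x)$ for $d=3$. Hence

$$N\ge0,\qquad \operatorname{tr}N=\Gamma,\qquad\text{and}\qquad N\ge\tfrac14\Gamma I\ \text{ if }d=2. \tag{2.2}$$

The truncated kernels $\Gamma_t(x)=\Gamma(|x|+t)$ satisfy

$$\Gamma_t\le K\,\Gamma_{Kt}\qquad(K\ge1). \tag{2.3}$$

They also obey the classical weak maximum principle for potentials (cf. Landkof, 1972, Chapter I): for a non-negative measure $\sigma$ with finite support in $\Omega$,

$$\max_{\bar\Omega}\Gamma_t*\sigma\le2\max_{\operatorname{supp}\sigma}\Gamma_t*\sigma. \tag{2.4}$$

Indeed, if $p$ is a point of $\operatorname{supp}\sigma$ nearest to $x$, then every $z\in\operatorname{supp}\sigma$ satisfies $|p-z|\le2|x-z|$, so that $\Gamma_t(x-z)\le2\Gamma_t(p-z)$.

Let $\rho$ be a smooth radial function with integral one, positive in $B(0,1)$ and zero elsewhere, and let $\rho_t=t^{-d}\rho(\cdot/t)$. The function $\rho_t*\Gamma$ is non-increasing in $t$, equals $\Gamma$ for $|x|\ge t$ and satisfies

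$$0\le\rho_t*\Gamma\le C\Gamma_t,\qquad |D^j(\rho_t*\Gamma)(x)|\le C(|x|+t)^{2-d-j}\quad(1\le j\le4). \tag{2.5}$$

### 2.3 Representations of $\bar u$ and $\bar y$

For $z\in G_3$ let

$$\gamma_z=\chi\,\Gamma(\cdot-z),\qquad s_z=2\nabla\chi\cdot\nabla\Gamma(\cdot-z)+\Gamma(\cdot-z)\Delta\chi.$$

The function $s_z(x)$ is smooth in $(x,z)$ with bounded derivatives, and for Lipschitz $v$ we have

$$(\nabla\gamma_z,\nabla v)=v(z)-(s_z,v). \tag{2.6}$$

Comparing (2.1) and (2.6), we obtain

$$\bar u=q-\chi\,(\Gamma*\nu),\qquad q=\mathcal S\Big(f-\int s_z\,d\nu(z)\Big)\in W^{1,m}(\Omega). \tag{2.7}$$

The potential $\Gamma*\nu$ is lower semicontinuous and essentially bounded, so it is bounded on $\bar\Omega$. In particular $\nu$ has no atoms. We use (2.7) to define $\bar u$ at every point of $\bar\Omega$. Since $\Gamma*\nu$ is superharmonic, this representative is the pointwise limit of $\rho_t*\bar u$ in $\Omega$.

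Next we define $\Phi$ by

$$\bar y=\Phi-Z*\nu. \tag{2.8}$$

Then $-\Delta\Phi=q$ in $G_4$, and hence $\Phi\in W^{3,m}_{\rm loc}(G_4)\subset C^2(G_4)$.

### 2.4 The Hessian on the contact set

Let $\mathfrak L\subset\Omega$ be the set of Lebesgue points of $D^2\psi$. We define

$$H(x)=D^2\psi(x)-D^2\Phi(x)-(N*\nu)(x)\qquad(x\in\mathfrak C\cap\mathfrak L),$$

where the convolution converges absolutely by (2.2), and

$$\Sigma=\{x\in\mathfrak C\cap\mathfrak L:\ \operatorname{rank}H(x)\ge2\}.$$

**LEMMA 2.1** If $d=2$, every point of $\Sigma$ is isolated in $\mathfrak C$. If $d=3$, the set $\Sigma$ is contained in countably many Lipschitz curves. In both cases $\nu(\Sigma)=\nu(\Omega\setminus\mathfrak L)=0$.

*Proof.* Since $D^2\psi$ is bounded, each $x\in\mathfrak L$ is also a Lebesgue point in the $L_m$ sense. Morrey's inequality then shows that $\nabla\psi$ is differentiable at $x$ with derivative $D^2\psi(x)$.

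We also have $|\nabla Z(x+b)-\nabla Z(x)|\le C|b|\Gamma(x)$. This follows from (2.2) if $|b|\le|x|/2$, and from $|\nabla Z(x)|\le C|x|\Gamma(x)$ otherwise. By dominated convergence, $\nabla(Z*\nu)$ is differentiable at every point of $\Omega$ with derivative $-N*\nu$.

Thus $\nabla(\psi-\bar y)$ has derivative $H(x)$ at each $x\in\mathfrak C\cap\mathfrak L$. It vanishes on $\mathfrak C$ because $\psi-\bar y\ge0$, and therefore

$$H(x)(x'-x)=o(|x'-x|)\qquad\text{as } x'\to x \text{ in }\mathfrak C.$$

If $H(x)$ is nonsingular, then $x$ is isolated in $\mathfrak C$. This settles the case $d=2$. If $d=3$ and $x\in\Sigma$, all limit directions of $x'-x$ lie on one line. Consequently $x$ belongs to one of the sets

$$\Sigma_{a,j}=\{x\in\Sigma:\ |x'-x|\le2|(x'-x)\cdot a|\ \ \forall x'\in\mathfrak C\cap B(x,1/j)\},$$

where $j\in\mathbb N$ and $a$ runs through a countable dense set of unit vectors. Any subset of $\Sigma_{a,j}$ of diameter less than $1/j$ lies on a Lipschitz graph over $\mathbb Ra$.

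Points in $\mathbb R^2$ and Lipschitz curves in $\mathbb R^3$ have zero $H^1$ capacity. So does $\Omega\setminus\mathfrak L$, because $D^2\psi\in H^1(\Omega)$ (cf. Ziemer, 1989, Sections 2.6 and 3.3). A non-negative measure in $H^{-1}(\Omega)$ vanishes on sets of zero capacity. $\square$

For a symmetric matrix $A$ let

$$\Lambda(A)=\min_{|n|=1}(I-n\otimes n):A$$

be the sum of its $d-1$ smallest eigenvalues. The function $\Lambda$ is continuous, and

$$\Lambda(H(x))\le0\qquad\forall x\in(\mathfrak C\cap\mathfrak L)\setminus\Sigma. \tag{2.9}$$

By Lemma 2.1 this inequality holds $\nu$-almost everywhere.

## 3. The discrete problems

Let $\{\mathcal T_h\}$ be a quasi-uniform family of simplicial triangulations of $\Omega$, with $h$ the largest element diameter. Let $V_h$ be the continuous $P_1$ space, $\mathring V_h=V_h\cap H_0^1(\Omega)$ and $I_h$ the nodal interpolation operator. For $\zeta\in W^{1,1}(\Omega)$ we define $R_h\zeta\in\mathring V_h$ by $(\nabla(\zeta-R_h\zeta),\nabla v)=0$ for all $v\in\mathring V_h$, and we set $\mathcal S_h=R_h\mathcal S$.

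### 3.1 $P_1$ finite element methods

Let $[v,w]=(v,w)$ for the first method and $[v,w]=\int_\Omega I_h(vw)\,dx$ for the second. The pair $(\bar y_h,\bar u_h)$ minimizes

$$\frac12\|y_h-y_d\|_{L_2(\Omega)}^2+\frac\beta2[u_h,u_h]$$

over all $(y_h,u_h)\in(I_hg+\mathring V_h)\times\mathring V_h$ such that $y_h\le I_h\psi$ and

$$(\nabla y_h,\nabla v)=[u_h,v]\qquad\forall v\in\mathring V_h. \tag{3.1}$$

These are the methods (3.11) and (3.13) of Brenner *et al.* (2020), and (1.4) is proved in Sections 5.2 and 6.2 of that paper. Since the vertex quadrature rule is exact for linear functions, both inner products satisfy

$$|[w,v]-(w,v)|\le Ch\int_\Omega|\nabla w|\,|v|\,dx\qquad\forall v,w\in V_h. \tag{3.2}$$

We can therefore treat the two methods together.

### 3.2 Discrete multipliers

By (3.1), the derivative of the reduced cost at $\bar y_h$ in the direction $v\in\mathring V_h$ is $(\bar y_h-y_d,v)+\beta(\nabla\bar u_h,\nabla v)$. Hence there is a non-negative measure $\nu_h$, supported on the interior vertices where $\bar y_h=\psi$, such that

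$$(\nabla\bar u_h,\nabla v)=(f_h,v)-\int v\,d\nu_h\qquad\forall v\in\mathring V_h, \tag{3.3}$$

where $f_h=(y_d-\bar y_h)/\beta$. By (1.4), any neighbourhood of $\mathfrak C$ contains $\operatorname{supp}\nu_h$ for small $h$. In particular $\operatorname{supp}\nu_h\subset G_1$.

**LEMMA 3.1** We have

$$\Big|\int\phi\,d(\nu_h-\nu)\Big|\le C\varepsilon_h\|\phi\|_{H^2(\Omega)}\qquad\forall\phi\in H^2(\Omega).$$

*Proof.* After multiplying by $\chi$, we may assume that $\phi$ has compact support. Let $v=R_h\bar u-\bar u_h$. Then $\|v\|_{L_2(\Omega)}\le C\varepsilon_h$ by (1.4) and the duality estimate $\|\bar u-R_h\bar u\|_{L_2(\Omega)}\le Ch^\alpha$. From (2.1) and (3.3),

$$\int\phi\,d(\nu_h-\nu)=(f_h-f,I_h\phi)-(v,\Delta\phi)+(\nabla v,\nabla(I_h\phi-\phi))+\int(I_h\phi-\phi)\,d\nu.$$

We conclude with (1.4), the bound $|I_h\phi-\phi|_{H^1(\Omega)}\le Ch|\phi|_{H^2(\Omega)}$, an inverse estimate and $\nu\in H^{-1}(\Omega)$. $\square$

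It follows that $\nu_h(\Omega)\le C$, and that $\int\phi\,d\nu_h\to\int\phi\,d\nu$ uniformly for $\phi$ in any compact subset of $C(\bar\Omega)$.

## 4. Preliminary estimates

A tilde denotes mollification at the mesh scale: $\tilde\Gamma=\rho_h*\Gamma$, $\tilde Z=\rho_h*Z$ and $\tilde\psi=\rho_h*\psi$. We also set $k_h(x)=(|x|+h)^{1-d}$ and note that $hk_h\le C\Gamma_h$.

### 4.1 The Poisson problem

Let $\phi\in L_2(\Omega)$, $\zeta=\mathcal S\phi$ and $\zeta_h=\mathcal S_h\phi$. The global error is $O(h^\alpha)$ in $H^1(\Omega)$ and $O(h^{2\alpha})$ in $L_2(\Omega)$. Since $2\alpha>1$, interior regularity and the interior energy estimate of Nitsche & Schatz (1974) give

$$\|\zeta-\zeta_h\|_{L_2(\Omega)}+|\zeta-\zeta_h|_{H^1(G_6)}+h|\zeta|_{H^2(G_6)}\le Ch\|\phi\|_{L_2(\Omega)}. \tag{4.1}$$

By the $W^{1,m}$ stability of $I_h$, an inverse estimate for $\zeta_h-I_h\zeta$ and the choice of $m$, we also have

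$$\|\mathcal S_h\phi\|_{W^{1,m}(\Omega)}\le C\|\phi\|_{L_2(\Omega)}. \tag{4.2}$$

We will use the following case of Schatz & Wahlbin (1995, Theorem 1.2). There is a constant $C_0\ge1$ with this property. Suppose that $t\ge C_0h$, $B(x,3t)\subset\Omega$, $\zeta\in W^{2,\infty}(B(x,3t))$, $\zeta_h\in V_h$, and that $e=\zeta-\zeta_h$ satisfies $(\nabla e,\nabla v)=0$ for all $v\in V_h$ supported in $B(x,2t)$. Then

$$t^{-1}\|e\|_{L_\infty(B(x,t))}+\|\nabla e\|_{L_\infty(B(x,t))}\le C\Big(h|\zeta|_{W^{2,\infty}(B(x,3t))}+t^{-1-d/2}\|e\|_{L_2(B(x,2t))}\Big). \tag{4.3}$$

### 4.2 The discrete Green's function

Pointwise estimates for discrete Green's functions are classical on smooth domains (cf. Schatz & Wahlbin, 1977). We need a version that allows reentrant corners and edges.

**LEMMA 4.1** For $z\in G_3$ we have, in $\Omega$,

$$|R_h\gamma_z-\chi\,\tilde\Gamma(\cdot-z)|\le Chk_h(\cdot-z),\qquad|\nabla R_h\gamma_z|\le Ck_h(\cdot-z). \tag{4.4}$$

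*Proof.* Take $z$ as the origin, and let $\gamma=\gamma_z$, $e=\gamma-R_h\gamma$ and $v=I_h(\chi\tilde\Gamma)$. Both $\gamma$ and $v$ vanish outside $G_6$, and (2.5) implies

$$|v-\chi\tilde\Gamma|\le Chk_h,\qquad|\nabla v|\le Ck_h,\qquad|\nabla(\gamma-v)(x)|\le\frac{Ch}{|x|^{d-1}(|x|+h)}. \tag{4.5}$$

The second estimate in (4.4) follows from the first by an inverse estimate for $R_h\gamma-v$. To prove the first, we begin with

$$\|e\|_{L_2(\Omega\setminus B(0,t))}\le Ch^2t^{-d/2}\ln(t/h)\qquad(4C_0h\le t\le t_0). \tag{4.6}$$

Let $\phi$ vanish in $B(0,t)$ with $\|\phi\|_{L_2(\Omega)}=1$, and let $\zeta=\mathcal S\phi$, $\zeta_h=\mathcal S_h\phi$. Then

$$(e,\phi)=(\nabla(\gamma-v),\nabla(\zeta-\zeta_h)).$$

By (4.1) and (4.5), the integral outside $B(0,t/4)$ is at most $Ch^2t^{-d/2}$. Since $\zeta$ is harmonic in $B(0,t)$, (4.1) gives $|D^2\zeta|\le Ct^{-d/2}$ in $B(0,3t/4)$. Poincaré's inequality and (4.1) give $\|\zeta-\zeta_h-c\|_{L_2(B(0,t/2))}\le Cth$ for some constant $c$. Applying (4.3) to $\zeta$ and $\zeta_h+c$, we find $|\nabla(\zeta-\zeta_h)|\le Cht^{-d/2}$ in $B(0,t/4)$. The $L_1$ norm of $\nabla(\gamma-v)$ on this ball is at most $Ch\ln(t/h)$, and (4.6) follows.

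Now let $x\in G_9$ and $t=t_0|x|/(6d_\Omega)$. There is a constant $C_1\ge1$ such that $t\ge4C_0h$ when $|x|\ge C_1h$. For such $x$, (4.3) and (4.6) yield

$$|e(x)|\le C\big(ht^{1-d}+h^2t^{-d}\ln(t/h)\big)\le Chk_h(x). \tag{4.7}$$

For $x\in G_9\setminus G_6$ the function $\gamma$ vanishes on $B(x,3t)$, so the same argument gives

$$\|R_h\gamma\|_{W^{1,\infty}(G_9\setminus G_6)}\le Ch^2|\ln h|. \tag{4.8}$$

To reach the boundary, let $\xi=I_h(\theta R_h\gamma)$, where $\theta$ is smooth, zero on $G_7$ and one outside $G_8$. Since $(\nabla R_h\gamma,\nabla\xi)=0$, we have $|\xi|^2_{H^1(\Omega)}=(\nabla(\xi-R_h\gamma),\nabla\xi)$. The integrand vanishes outside $G_9\setminus G_6$, and so $|\xi|_{H^1(\Omega)}\le Ch^2|\ln h|$ by (4.8). Hence $|R_h\gamma|=|\xi|\le Ch^{-1/2}|\xi|_{H^1(\Omega)}\le Ch$ outside $G_9$.

To reach the pole, let $\xi=R_h\gamma-v$. Splitting the integral at $|x|=h$ and using (4.5) and an inverse estimate, we obtain

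$$|\xi|_{H^1(\Omega)}^2=(\nabla(\gamma-v),\nabla\xi)\le Ch^{1-d/2}|\xi|_{H^1(\Omega)}.$$

Another inverse estimate gives $|\nabla\xi|\le Ch^{1-d}$. By (4.5) and (4.7) we have $|\xi|\le Ch^{2-d}$ on the sphere $|x|=C_1h$, and therefore also inside it. $\square$

By (2.6), the function $\mathcal G_z=R_h\gamma_z+\mathcal S_hs_z$ satisfies $(\nabla\mathcal G_z,\nabla v)=v(z)$ for $v\in\mathring V_h$. From (2.5), (4.2) and (4.4) we get

$$|\mathcal G_z-\mathcal G_{z'}|\le Chk_h(\cdot-z)\qquad(z,z'\in G_3,\ |z-z'|\le h). \tag{4.9}$$

### 4.3 Representations of $\bar u_h$ and $\bar y_h$

Equations (2.6) and (3.3) give the analogue of (2.7):

$$\bar u_h=q_h-\int R_h\gamma_z\,d\nu_h(z),\qquad q_h=\mathcal S_h\Big(f_h-\int s_z\,d\nu_h(z)\Big). \tag{4.10}$$

By (1.4), Lemma 3.1, (4.1) and (4.2), $q_h$ is bounded in $W^{1,m}(\Omega)$ and converges to $q$ in $L_2(\Omega)$, hence uniformly.

Let $U_h=q_h-\chi\,(\tilde\Gamma*\nu_h)$. Lemma 4.1 implies

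$$|\bar u_h-U_h|\le Ch\,k_h*\nu_h,\qquad|\nabla\bar u_h|\le|\nabla q_h|+Ck_h*\nu_h. \tag{4.11}$$

In particular $\|\bar u_h-U_h\|_{L_2(\Omega)}\le Ch^{1/2}$, so $U_h\to\bar u$ in $L_2(\Omega)$.

Let $Y_h=g+\mathcal S(U_h+\Delta g)$ be the exact state for the control $U_h$. With $\Phi_h=Y_h+\tilde Z*\nu_h$ and $e_h=\bar y_h-Y_h$, the analogue of (2.8) is

$$\bar y_h=\Phi_h-\tilde Z*\nu_h+e_h. \tag{4.12}$$

We have $-\Delta\Phi_h=q_h$ in $G_4$ and $\Phi_h\to\Phi$ in $L_2(\Omega)$. Thus $\Phi_h$ is bounded in $W^{3,m}_{\rm loc}(G_4)$, and by compactness

$$\Phi_h\to\Phi\quad\text{in }C^2(\bar G_3). \tag{4.13}$$

The quantity we need to control is

$$M_h=\max_{\bar\Omega}\Gamma_h*\nu_h.$$

By (2.2), (2.5) and (4.13),

$$|Y_h|_{W^{2,\infty}(G_3)}\le C(1+M_h). \tag{4.14}$$

Finally, let $\omega_h=|\nabla q_h|+k_h*\nu_h$. By (3.1), (3.2) and (4.11),

$$|(\nabla e_h,\nabla v)|=|[\bar u_h,v]-(U_h,v)|\le Ch\int_\Omega\omega_h|v|\,dx\qquad\forall v\in\mathring V_h. \tag{4.15}$$

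### 4.4 Estimates for $e_h$

**LEMMA 4.2** We have $\|\nabla e_h\|_{L_\infty(G_2)}\le Ch(1+M_h)$.

*Proof.* The Galerkin approximation of $Y_h$ in $I_hg+\mathring V_h$ is

$$X_h=I_hg+R_h(g-I_hg)+\mathcal S_h(U_h+\Delta g).$$

We have $\|Y_h-X_h\|_{L_2(\Omega)}\le Ch$ by (4.1), so (4.3) and (4.14) give $|\nabla(Y_h-X_h)|\le Ch(1+M_h)$ in $G_2$.

Let $\xi=\bar y_h-X_h\in\mathring V_h$, and let $p,p'$ be vertices of an element that meets $G_2$. By (4.9) and (4.15),

$$|\xi(p)-\xi(p')|=|(\nabla e_h,\nabla(\mathcal G_p-\mathcal G_{p'}))|\le Ch^2\int_\Omega\omega_h(x)k_h(x-p)\,dx\le Ch^2(1+M_h).$$

In the last step we used that $k_h(\cdot-p)$ is bounded in $L_{m/(m-1)}(\Omega)$, together with the elementary estimate

$$\int_\Omega k_h(x-z)k_h(x-p)\,dx\le C\Gamma_h(p-z).$$

Hence $|\nabla\xi|\le Ch(1+M_h)$ in $G_2$. $\square$

From now on $K\ge2$ is a parameter and $r=Kh$. For a unit vector $a$ let $\delta_a^2\phi=\phi(\cdot+ra)-2\phi+\phi(\cdot-ra)$, and define

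$$J_h(x)=\int\Big(\frac{h}{|x-z|+r}\Big)^{1/5}\Gamma_r(x-z)\,d\nu_h(z).$$

Lemma 4.2 bounds $r^{-2}\delta_a^2e_h$ by $C(1+M_h)/K$. This is not enough, because we will lose a factor $K$ through (2.3). The next lemma gains almost another power of $K$.

**LEMMA 4.3** If $h$ is sufficiently small, depending on $K$, then

$$r^{-2}|\delta_a^2e_h(x)|\le C\big[(1+M_h)K^{-2}\ln K+J_h(x)\big]\qquad\forall x\in G_1,\ |a|=1.$$

*Proof.* Take the point in question as the origin. Fix $\theta\in C_c^\infty(B(0,t_0/2))$ equal to one on $B(0,t_0/4)$, and let $\zeta=\theta\,\delta_a^2\tilde\Gamma$. Then $-\Delta\zeta=\delta_a^2\rho_h-\sigma$, where $\sigma$ is supported in $B(0,t_0/2)$, has integral zero and satisfies $|\sigma|\le Cr^2$. Therefore

$$\delta_a^2(\rho_h*e_h)(0)=(\nabla e_h,\nabla(\zeta-I_h\zeta))+(\sigma,e_h-e_h(0))+(\nabla e_h,\nabla I_h\zeta).$$

For $|x|\ge4r$ and $0\le j\le2$ we have $|D^j\zeta(x)|\le Cr^2|x|^{-d-j}$. Using (2.5) for smaller $|x|$, we obtain $\|\nabla(\zeta-I_h\zeta)\|_{L_1(\Omega)}\le Ch\ln K$. Lemma 4.2 also gives $|e_h-\rho_h*e_h|\le Ch^2(1+M_h)$ at $0$ and $\pm ra$. It follows that

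$$|\delta_a^2e_h(0)|\le C(1+M_h)(h^2\ln K+hr^2)+Ch\int_\Omega\omega_h|I_h\zeta|\,dx, \tag{4.16}$$

where we used Lemma 4.2 and (4.15).

Let $r_j=5\cdot2^jr$, $A_0=B(0,r_0)$ and $A_j=B(0,r_j)\setminus B(0,r_{j-1})$ for $j\ge1$. Then

$$\|I_h\zeta\|_{L_2(A_j)}\le Cr^2r_j^{-d/2}. \tag{4.17}$$

For $j\ge1$ this follows from the decay of $\zeta$. For $j=0$ it follows by estimating the three terms of $\delta_a^2(\tilde\Gamma-\Gamma(r))$ separately. Hölder's inequality now gives

$$h\int_\Omega|\nabla q_h||I_h\zeta|\,dx\le Chr^2\sum_jr_j^{-d/m}\le Cr^2h^{1-d/m}. \tag{4.18}$$

Let $b=d-\frac74$, so that $0<b<d/2$. We have $hk_h(x)\le h^{1/4}|x|^{-b}$, and the $L_2(A_j)$ norm of $|\cdot-z|^{-b}$ is at most $Cr_j^{d/2}(r_j+|z|)^{-b}$. By (4.17),

$$\begin{aligned}
h\int_\Omega k_h(x-z)|I_h\zeta(x)|\,dx&\le Cr^2h^{1/4}\sum_j(r_j+|z|)^{-b}\\
&\le Cr^2h^{1/4}(r+|z|)^{-b}\Big(1+\ln\frac{r+|z|}{r}\Big)\le Cr^2\Big(\frac h{r+|z|}\Big)^{1/5}\Gamma_r(z).
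\end{aligned}$$

We integrate this against $\nu_h$ and insert the result and (4.18) into (4.16). The lemma follows once $h+h^{1-d/m}\le K^{-2}$. $\square$

## 5. Stability of the discrete controls

Given a unit vector $n$, choose an orthonormal basis $a_1,\dots,a_{d-1}$ of $n^\perp$ and define

$$L_n=r^{-2}\sum_{i=1}^{d-1}\delta^2_{a_i},\qquad\kappa_n=-L_n\tilde Z.$$

Thus $L_n$ is a difference Laplacian in the hyperplane $n^\perp$. The freedom to omit one direction will be essential in Sections 6 and 7.

**LEMMA 5.1** We have $\kappa_n\ge\Gamma_r/36$. Moreover, there is a constant $C_*$, independent of $h$, $K$ and $n$, such that for $h$ sufficiently small, depending on $K$, and all $p\in\operatorname{supp}\nu_h$,

$$(\kappa_n*\nu_h)(p)-C_*J_h(p)\le L_n(\tilde\psi-\Phi_h)(p)+C_*(1+M_h)K^{-2}\ln K. \tag{5.1}$$

*Proof.* For $d=2$, (2.2) gives

$$-L_nZ(x)=\int_{-1}^1(1-|s|)\,a_1\cdot N(x+sra_1)a_1\,ds\ge\tfrac14\Gamma_r(x).$$

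Let $d=3$. If $|x|\le r/2$, then $\delta_a^2|x|\ge2r-2|x|\ge r$. If $|x|>r/2$, integration of the second derivative of $|x|$ along each segment gives

$$r^{-2}\sum_{i=1}^2\delta_{a_i}^2|x|\ge\sum_{i=1}^2\frac{|x|^2-(x\cdot a_i)^2}{(|x|+r)^3}\ge\frac{|x|^2}{(|x|+r)^3}\ge\frac1{9(|x|+r)}.$$

In all cases $-L_nZ\ge\Gamma_r/18$. Hence $\kappa_n\ge\Gamma_{r+h}/18\ge\Gamma_r/36$.

The function $I_h\psi-\bar y_h$ is non-negative and vanishes at $p$. Since $|I_h\psi-\tilde\psi|\le Ch^2$ in $G_2$, (4.12) implies

$$0\le L_n(I_h\psi-\bar y_h)(p)\le L_n(\tilde\psi-\Phi_h)(p)-(\kappa_n*\nu_h)(p)+|L_ne_h(p)|+CK^{-2}.$$

Lemma 4.3 now gives (5.1). $\square$

We fix $K_0\ge2$ with $C_*K_0^{-1/5}\le1/72$. For $K\ge K_0$ the kernel on the left-hand side of (5.1) then satisfies

$$\kappa_n(x)-C_*\Big(\frac h{|x|+r}\Big)^{1/5}\Gamma_r(x)\ge\frac{\Gamma_r(x)}{72}\ge\frac{\Gamma_h(x)}{72K}. \tag{5.2}$$

**THEOREM 5.2** For both methods on quasi-uniform meshes, and for $h$ sufficiently small,

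$$M_h+\|\bar u_h\|_{L_\infty(\Omega)}+|\bar u_h|_{H^1(\Omega)}\le C.$$

*Proof.* By (1.1) and (4.13), $|L_n(\tilde\psi-\Phi_h)|\le C$ in $G_1$. Combining (2.4), (5.1) and (5.2), we find

$$M_h\le CK+C(1+M_h)K^{-1}\ln K.$$

Since $M_h$ is finite and $C$ is independent of $K$, a sufficiently large fixed $K$ yields $M_h\le C$. Then $|\bar u_h|\le|q_h|+CM_h\le C$ by (2.5), (4.4) and (4.10). The $H^1$ bound follows by taking $v=\bar u_h$ in (3.3). $\square$

## 6. Convergence analysis in the $H^1$ norm

We measure the concentration of $\nu_h$ below a length $\ell$ by the short-range potential and energy

$$P_{h,\ell}(x)=\int_{|z-x|\le\ell}\Gamma_h(x-z)\,d\nu_h(z),\qquad\mathcal E_h(\ell)=\int P_{h,\ell}\,d\nu_h.$$

### 6.1 An abstract error estimate

**LEMMA 6.1** For $h\le\ell\le t_0$ we have

$$|\bar u-\bar u_h|_{H^1(\Omega)}\le C\Big(|\bar u-R_h\bar u|_{H^1(\Omega)}+\frac{\varepsilon_h}\ell+\|\nu-\rho_\ell*\nu\|_{H^{-1}(\Omega)}+\mathcal E_h(2\ell)^{1/2}\Big). \tag{6.1}$$

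*Proof.* For $v=R_h\bar u-\bar u_h$, extended by zero, (2.1) and (3.3) give

$$|v|^2_{H^1(\Omega)}=(f-f_h,v)+\int v\,d(\nu_h-\nu).$$

The first term is at most $C\varepsilon_h|v|_{H^1(\Omega)}$. For the second we write

$$\nu_h-\nu=(\nu_h-\rho_h*\nu_h)+(\rho_h-\rho_\ell)*\nu_h+\rho_\ell*(\nu_h-\nu)+(\rho_\ell*\nu-\nu).$$

The last part appears in (6.1). By Lemma 3.1, the third part contributes at most $C\varepsilon_h\|\rho_\ell*v\|_{H^2(\Omega)}\le C\varepsilon_h\ell^{-1}|v|_{H^1(\Omega)}$.

For the first part, an inverse estimate gives $|v(p)-(\rho_h*v)(p)|\le Ch^{1-d/2}|v|_{H^1(B(p,2h))}$ at each vertex $p\in G_1$. Its contribution is therefore at most

$$C\Big(h^{2-d}\sum_p\nu_h(\{p\})^2\Big)^{1/2}|v|_{H^1(\Omega)}\le C\mathcal E_h(2\ell)^{1/2}|v|_{H^1(\Omega)}.$$

The second part equals $-\Delta\zeta$, where $\zeta=W*\nu_h$ and $W=(\rho_h-\rho_\ell)*\Gamma$. The kernel $W$ is non-negative and vanishes for $|x|\ge\ell$. Hence $\zeta$ is non-negative with compact support in $\Omega$, and

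$$|\zeta|^2_{H^1(\Omega)}=(\zeta,(\rho_h-\rho_\ell)*\nu_h)\le\iint(\rho_h*W)(x-z)\,d\nu_h(z)\,d\nu_h(x)\le C\mathcal E_h(2\ell).$$

Here we used that $\rho_h*W\le\tilde\Gamma\le C\Gamma_h$ and that $\rho_h*W$ vanishes for $|x|\ge2\ell$. These estimates and the triangle inequality give (6.1). $\square$

### 6.2 The short-range energy

Let $\eta:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,1]$ and zero on $[2,\infty)$, and let $\eta_\ell(x)=\eta(|x|/\ell)$. For $0<\ell\le t_0$ define

$$H_\ell=\rho_\ell*D^2\psi-D^2\Phi-((1-\eta_\ell)N)*\nu,\qquad b_\ell=|D^2\psi-\rho_\ell*D^2\psi|.$$

The fields $H_\ell$ are continuous and uniformly bounded on $\bar G_2$. They converge to $H$ at every point of $\mathfrak C\cap\mathfrak L$ as $\ell\to0$.

**LEMMA 6.2** Let $K\ge K_0$ and $0<\ell\le t_0$. If $h$ is sufficiently small, depending on $K$ and $\ell$, then for all $p\in\operatorname{supp}\nu_h$,

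$$P_{h,\ell}(p)\le72K\Lambda(H_\ell(p))+CK^{d+1}(\rho_{4r}*b_\ell)(p)+CK^{-1}\ln K. \tag{6.2}$$

*Proof.* Let $\Pi_n=I-n\otimes n$. In this proof $o(1)$ refers to $h\to0$ with $K$ and $\ell$ fixed, and is uniform in $p$, $n$ and the basis of $n^\perp$.

Split the kernel on the left-hand side of (5.1) by means of $\eta_\ell$ and $1-\eta_\ell$. By (5.2), that side is at least

$$\frac{P_{h,\ell}(p)}{72K}+\big(((1-\eta_\ell)\kappa_n)*\nu_h\big)(p)-C_*(h/\ell)^{1/5}M_h.$$

The last term is $o(1)$ by Theorem 5.2. Since $Z$ is smooth away from the origin, Lemma 3.1 shows that the middle term equals $\Pi_n:(((1-\eta_\ell)N)*\nu)(p)+o(1)$.

On the right-hand side of (5.1) we write $\tilde\psi=\rho_h*\rho_\ell*\psi+\rho_h*(\psi-\rho_\ell*\psi)$. By (4.13),

$$L_n(\rho_h*\rho_\ell*\psi-\Phi_h)(p)=\Pi_n:(\rho_\ell*D^2\psi-D^2\Phi)(p)+o(1),$$

while

$$|L_n(\rho_h*(\psi-\rho_\ell*\psi))(p)|\le Ch^{-d}\int_{B(p,2r)}b_\ell\,dx\le CK^d(\rho_{4r}*b_\ell)(p).$$

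Using Theorem 5.2 once more, we arrive at

$$\frac{P_{h,\ell}(p)}{72K}\le\Pi_n:H_\ell(p)+CK^d(\rho_{4r}*b_\ell)(p)+CK^{-2}\ln K+o(1).$$

We minimize over $n$ and take $h$ so small that the last term is at most $K^{-2}$. $\square$

**LEMMA 6.3** We have $\displaystyle\lim_{\ell\to0}\limsup_{h\to0}\mathcal E_h(\ell)=0$.

*Proof.* Fix $K\ge K_0$ and let $\sigma_h=\rho_{4r}*\nu_h$. The maximum principle for the Laplacian, (2.5) and Theorem 5.2 give $0\le\mathcal S\sigma_h\le\Gamma*\sigma_h\le C$. Thus $\|\sigma_h\|^2_{H^{-1}(\Omega)}=(\mathcal S\sigma_h,\sigma_h)\le C$, and

$$\int\rho_{4r}*b_\ell\,d\nu_h=(\chi b_\ell,\sigma_h)\le C\|D^2\psi-\rho_\ell*D^2\psi\|_{H^1(G_5)}.$$

Integrating (6.2) against $\nu_h$, we find

$$\limsup_{h\to0}\mathcal E_h(\ell)\le72K\int\Lambda(H_\ell)\,d\nu+CK^{d+1}\|D^2\psi-\rho_\ell*D^2\psi\|_{H^1(G_5)}+CK^{-1}\ln K.$$

Let $\ell\to0$. The second term tends to zero because $\psi\in H^3(\Omega)$. By Lemma 2.1 and dominated convergence, the integral tends to $\int\Lambda(H)\,d\nu$, which is non-positive by (2.9). Finally let $K\to\infty$. $\square$

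### 6.3 Convergence and concrete error estimates

**THEOREM 6.4** Assume (1.1). For both methods on quasi-uniform meshes,

$$\lim_{h\to0}\|\bar u-\bar u_h\|_{H^1(\Omega)}=0.$$

*Proof.* We have $R_h\bar u\to\bar u$ in $H^1_0(\Omega)$ as $h\to0$. Since $\nu\in H^{-1}(\Omega)$ has compact support, $\rho_\ell*\nu\to\nu$ in $H^{-1}(\Omega)$ as $\ell\to0$. Let $h\to0$ and then $\ell\to0$ in (6.1), and apply Lemma 6.3. $\square$

When $\bar u$ has additional regularity, the short-range energy can also be estimated directly.

**THEOREM 6.5** Assume in addition that $\bar u\in H^{1+s}(\Omega)$ for some $0<s\le\frac12$. Then

$$|\bar u-\bar u_h|_{H^1(\Omega)}\le C\begin{cases}|\ln h|^{1/2}\,\varepsilon_h^{s/(1+s)}&\text{if }d=2,\\ h^{-1/2}\,\varepsilon_h^{(1+2s)/(2+2s)}&\text{if }d=3.\end{cases}$$

*Proof.* The compactly supported distribution $\nu=f+\Delta\bar u$ belongs to $H^{s-1}(\mathbb R^d)$. Hence

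$$\|\nu-\rho_\ell*\nu\|_{H^{-1}(\Omega)}\le C\ell^s,\qquad\|\rho_{4\ell}*\nu\|_{L_2(\Omega)}\le C\ell^{s-1}.$$

Lemma 3.1 and duality give $\|\rho_{4\ell}*(\nu_h-\nu)\|_{L_2(\Omega)}\le C\varepsilon_h\ell^{-2}$. Since $\nu_h\ge0$ and $\rho_{4\ell}*\rho_{4\ell}\ge C^{-1}\ell^{-d}$ for $|x|\le2\ell$, we obtain

$$\mathcal E_h(2\ell)\le C\Gamma(h)\ell^d\|\rho_{4\ell}*\nu_h\|^2_{L_2(\Omega)}\le C\Gamma(h)\ell^{d-2}(\ell^s+\varepsilon_h/\ell)^2.$$

We take $\ell=\varepsilon_h^{1/(1+s)}$ in (6.1) and use $|\bar u-R_h\bar u|_{H^1(\Omega)}\le Ch^s$. $\square$

**REMARK 6.6** For $d=3$ this bound tends to zero only if $\alpha>(1+s)/(1+2s)$, which includes all convex domains. Theorem 6.4 has no such restriction.

## 7. Pointwise convergence analysis

In the interior of $\mathfrak C$ we have $\bar u=-\Delta\psi$, so uniform convergence requires $\Delta\psi$ to be continuous there. We therefore assume $\psi\in C^2(\Omega)$ in this section. Then $\mathfrak L=\Omega$, and $b_\ell\to0$ uniformly on $G_2$. Recall that $\bar u$ is defined everywhere by (2.7).

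**THEOREM 7.1** Assume (1.1) and $\psi\in C^2(\Omega)$. The following statements hold for both methods on quasi-uniform meshes.

(i) If $d=2$, then $\bar u_h\to\bar u$ uniformly on $\bar\Omega$.

(ii) If $d=3$, then $\bar u_h\to\bar u$ uniformly on every compact subset of $\bar\Omega\setminus\Sigma$. In particular, $\bar u_h\to\bar u$ pointwise outside countably many Lipschitz curves.

(iii) If $d=3$ and $\operatorname{supp}\nu=\mathfrak C$, then $\bar u_h\to\bar u$ uniformly on $\bar\Omega$ if and only if $\bar u$ is continuous.

*Proof.* For $x_0\in\bar\Omega$ let

$$Q(x_0,t)=\limsup_{h\to0}\ \max_{x\in\bar\Omega}\int_{B(x_0,t)}\Gamma_h(x-z)\,d\nu_h(z).$$

Call $x_0$ *regular* if $Q(x_0,t)\to0$ as $t\to0$. We first show that $\bar u_h\to\bar u$ uniformly on compact sets of regular points.

Let $x_0$ be regular and $x_h\to x_0$. Evaluate (4.10) at $x_h$ and split the integral by means of $\eta_t(z-x_0)$. By (2.5) and (4.4), the upper limit of the absolute value of the near part is at most $CQ(x_0,2t)$. By Lemmas 3.1 and 4.1, the far part converges to

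$$\int(1-\eta_t(z-x_0))\gamma_z(x_0)\,d\nu(z).$$

Since $q_h\to q$ uniformly, letting $t\to0$ and using (2.7) gives $\bar u_h(x_h)\to\bar u(x_0)$.

Thus for each $\epsilon>0$ there is a relatively open neighbourhood of $x_0$ on which $|\bar u_h-\bar u(x_0)|\le\epsilon$ for all small $h$. By (1.4) we have $|\bar u-\bar u(x_0)|\le\epsilon$ almost everywhere in this neighbourhood. This holds at all of its points, because $\bar u$ is the limit of its mollifications in $\Omega$ and is continuous near $\partial\Omega$. A finite covering gives the claimed uniform convergence.

We next identify regular points. If $x_0\notin\mathfrak C$, then $\nu_h$ vanishes on a fixed neighbourhood of $x_0$ for small $h$, so $x_0$ is regular.

Let $x_0\in\mathfrak C\setminus\Sigma$ and $K\ge K_0$. By (2.9) we can choose $\ell$ such that

$$\Lambda(H_\ell(x_0))<K^{-2},\qquad\|b_\ell\|_{L_\infty(G_2)}\le K^{-d-2}.$$

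Choose $t\le\ell/2$ such that $\Lambda(H_\ell)<K^{-2}$ on $B(x_0,t)$. For small $h$ and all $p\in\operatorname{supp}\nu_h\cap B(x_0,t)$, Lemma 6.2 gives

$$\int_{B(x_0,t)}\Gamma_h(p-z)\,d\nu_h(z)\le P_{h,\ell}(p)\le CK^{-1}\ln K.$$

Applying (2.4) to the restriction of $\nu_h$ to $B(x_0,t)$, we obtain $Q(x_0,t)\le CK^{-1}\ln K$. Since $K$ is arbitrary, $x_0$ is regular. This proves (ii).

Let $d=2$ and $x_0\in\Sigma$. By Lemma 2.1, $\nu$ vanishes near $x_0$. For a small fixed $t$, Lemma 3.1 then gives $\nu_h(B(x_0,t))=O(\varepsilon_h)$. Since $\Gamma(h)\varepsilon_h\to0$ in two dimensions, $x_0$ is regular. This proves (i).

In (iii), continuity is necessary because each $\bar u_h$ is continuous. Conversely, suppose that $\bar u$ is continuous, so that $\Gamma*\nu$ is continuous in $G_4$. For any unit vector $a$, both $a\cdot(N*\nu)a$ and $\Gamma*\nu-a\cdot(N*\nu)a$ are lower semicontinuous, by (2.2), Fatou's lemma and the absence of atoms. Their sum is continuous, so each of them is continuous. Hence $H$ is continuous, and $\Sigma$ is relatively open in $\mathfrak C=\operatorname{supp}\nu$. Since $\nu(\Sigma)=0$, the set $\Sigma$ is empty and (ii) applies. $\square$

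**REMARK 7.2** In Examples 7.1 and 7.5 of Brenner *et al.* (2020) the domain is convex, $\psi$ is smooth, $\operatorname{supp}\nu=\mathfrak C$ and $\bar u\in C(\bar\Omega)\cap H^{3/2-\epsilon}(\Omega)$ for every $\epsilon>0$. On any quasi-uniform family of meshes the discrete controls for these examples therefore converge uniformly. By Theorem 6.5 their $H^1$ errors are $O(h^{1/3-\epsilon})$ and $O(h^{1/6-\epsilon})$, respectively.

## 8. Concluding remarks

On quasi-uniform meshes, both $P_1$ methods approximate the optimal control in $H^1(\Omega)$ under the assumptions on the data that were used for the $L_2(\Omega)$ estimate (1.4). The same holds for the adjoint state, which equals $-\beta\bar u$.

Several questions remain open. We have no rate in Theorem 6.4 without additional regularity, and we have not shown that the exponents in Theorem 6.5 are sharp. We do not know whether the condition $\operatorname{supp}\nu=\mathfrak C$ can be removed from Theorem 7.1(iii). The argument used in two dimensions at points of $\Sigma\setminus\operatorname{supp}\nu$ would require the local mass of $\nu_h$ to be $o(h)$ in three dimensions, which (1.4) does not provide. Graded and adaptive meshes are not treated here.
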